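# WHICH FUNCTIONS ARE SECOND ORDER DINI UPPER DERIVATIVES OF CONVEX FUNCTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine which functions of the direction occur as the second order Dini upper directional derivative of a convex function on $R^n$, at a point where the function is differentiable and this derivative is finite. They are exactly the nonnegative, positively 2-homogeneous functions having a supporting cone at every point. We also determine which of them come from strongly convex $LC^1$ functions, and obtain a sharp integral condition on their continuity. Consequently the Dini subproblem of Sun, Sampaio and Yuan can be nonconvex for a strongly convex objective, and reaching a prescribed fraction of its optimal decrease can take exponentially many evaluations of the model.

*Key words:* Convex function, $LC^1$ optimization, Second order Dini derivative, Supporting cone, Trust region subproblem.

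## 1. Introduction

An $LC^1$ function has a locally Lipschitzian gradient but need not have a Hessian. One substitute, available at every point, is the second order Dini upper directional derivative
$$f''_D(x;d)=\limsup_{t\downarrow0}\frac{f'(x+td;d)-\nabla f(x)^Td}{t}.\tag{1.1}$$
In [11] Sun, Sampaio and Yuan based a line search method and a trust region method on the subproblem
$$\min_d\ \Phi(d)=\nabla f(x)^Td+\tfrac12f''_D(x;d),\tag{1.2}$$
under the strong convexity hypothesis
$$c_1\|d\|^2\le f''_D(x;d)\le c_2\|d\|^2\quad\text{for all }x,d,\qquad 0<c_1\le c_2.\tag{1.3}$$
They state in [11, (2.6)] that $q=f''_D(x;\cdot)$ satisfies
$$q(d_1+d_2)\le2[q(d_1)+q(d_2)],\tag{1.4}$$
which would make (1.2) convex. We shall see that (1.4) can fail even under (1.3). This raises a basic question: *which functions $q$ actually occur when $f$ is convex?*

For the Peano upper derivative $f''_P(x;d)=\limsup_{t\downarrow0}2t^{-2}[f(x+td)-f(x)-t\nabla f(x)^Td]$ the answer is simple. It is convex in $d$, and every nonnegative convex 2-homogeneous function occurs. This convexity goes back to the indicatrices of Busemann and Feller [3]. Jessen's inequalities [6] (see also [2]) give
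$$f''_P\le f''_D\le2f''_P,\tag{1.5}$$
and the two derivatives agree when either is a true limit. Hiriart-Urruty and Seeger [4] developed second order derivatives of convex functions along these lines, and Shiraishi [9] related the Dini derivative to approximate directional derivatives. For the theory in which the limits exist, see Rockafellar [8]. To our knowledge, no description of the upper limit (1.1) as a function of $d$ has been given.

We give one for convex $f$ differentiable at $x$, with (1.1) finite. A function $q\ge0$, positively homogeneous of degree two, occurs if and only if for each $d$ there is a nonempty compact convex set $S$ with
$$\max_{w\in S}w^Td=q(d),\qquad w^Ty\le q(y)\quad\text{whenever }w\in S,\ y-d\in N_S(w),\tag{1.6}$$
where $N_S(w)$ is the normal cone. Convex $q$ correspond to segments $S=[0,v]$. Further, $q$ comes from a strongly convex $LC^1$ function if and only if it is Lipschitzian on the unit sphere and, for some $\epsilon>0$, $q-\epsilon\|\cdot\|^2$ is nonnegative and has this property.

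The class so described is much larger than that of convex $q$. Its members are Hölder continuous with exponent $1/2$, and no larger exponent is valid. For a bounded concave modulus $\omega$, all functions on the sphere with modulus $\omega$ occur, up to an additive constant, exactly when $\int_0^1\omega(t)^2t^{-2}dt<\infty$.

Section 2 collects preliminaries. Section 3 contains the main step, a reduction from arbitrary convex functions to cones. In Section 4 we prove the characterizations and the continuity results. In Section 5 we find the best constant in (1.4) for convex $f$ and prove a lower bound for solving (1.2).

## 2. Preliminaries

Throughout, $n\ge2$, convex functions are finite on $R^n$, $\Sigma$ is the Euclidean unit sphere, and $a_\pm=\max\{\pm a,0\}$. Let $\mathcal H$ be the set of $q:R^n\to[0,\infty)$ with $q(ty)=t^2q(y)$ for $t\ge0$, and write $K=K(q)=\sup_\Sigma q$.

Let $\mathcal D$ be the set of $q\in\mathcal H$ of the form $f''_D(0;\cdot)$, with $f$ convex and differentiable at $0$. Subtracting an affine function, we may take $f(0)=0$ and $\nabla f(0)=0$.

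**Definition 2.1.** *Let $q\in\mathcal H$. A convex function $g$ is admissible for $q$ if $w^Ty\le q(y)$ for all $y$ and all $w\in\partial g(y)$. It touches $q$ at $d$ if, in addition, $g'(d;d)=q(d)$. We denote by $\mathcal T$ the set of $q\in\mathcal H$ that can be touched at every point.*

**Definition 2.2.** *A supporting cone of $q$ at $d$ is a function*
$$g_S(y)=\max_{w\in S}w^T(y-d),\qquad S\text{ nonempty, compact and convex},$$
*that touches $q$ at $d$.*

Since $\partial g_S(y)=\{w\in S: y-d\in N_S(w)\}$, this is condition (1.6). Admissible functions have the following basic properties.

1. By integration along rays, $g$ is admissible if and only if
$$g(by)-g(ay)\le\tfrac12(b^2-a^2)q(y)\qquad(0\le a\le b,\ y\in R^n).\tag{2.1}$$
So admissibility is preserved by adding constants, by the rescaling $g(t\,\cdot)/t^2$, and by finite-valued suprema and pointwise limits.

2. By (2.1), $g'(0;\cdot)\le0$. Hence
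$$\partial g(0)=\{0\},\qquad 0\le g-g(0)\le q/2.\tag{2.2}$$
If $0<K<\infty$ and $w\in\partial g(y)$, then $w^T(z-y)\le K\|z\|^2/2$ for all $z$. Taking $z=w/K$ gives
$$\|w\|\le2K\|y\|,\tag{2.3}$$
which is also true for $K=0$.

3. A pointwise bounded sequence of convex functions $g_j$ is locally equi-Lipschitzian and has a locally uniformly convergent subsequence. If $g_j\to g$, then $g'(d;d)\ge\limsup g_j'(d;d)$. See [7, Theorems 10.6, 10.9 and 24.5].

These properties show that $\mathcal T$ is closed under finite-valued suprema and pointwise limits. Applied to the rescalings of a convex function $g$, they also show that
$$q_g(y)=\sup_{t>0}g'(ty;y)/t\tag{2.4}$$
belongs to $\mathcal T$ whenever it is finite and nonnegative.

**Lemma 2.3.** *We have $\mathcal D\subset\mathcal T$. Every $q\in\mathcal T$ has $K<\infty$ and satisfies*
$$|q(y)-q(d)|\le11K\|y-d\|^{1/2}\qquad(y,d\in\Sigma).\tag{2.5}$$

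*Proof.* Let $q=f''_D(0;\cdot)$ and $f_t=f(t\,\cdot)/t^2\ge0$. Integrating $f'(\tau y;y)\le(q(y)+o(1))\tau$ gives
$$\limsup_{t\downarrow0}\,[f_t(by)-f_t(ay)]\le\tfrac12(b^2-a^2)q(y).$$
Choose $t_j\downarrow0$ with $f'_{t_j}(d;d)\to q(d)$. The $f_{t_j}$ are pointwise bounded, and a subsequential limit touches $q$ at $d$.

Now let $q\in\mathcal T$. By (2.2) its admissible functions are locally equi-Lipschitzian, so $K<\infty$. Let $g$ touch $q$ at $d$. We may assume $\eta=\|y-d\|^{1/2}\in(0,1]$. By convexity, (2.3) and (2.1),
$$\eta q(d)\le g((1+\eta)d)-g(d)\le g((1+\eta)y)-g(y)+10K\eta^2\le\eta q(y)+11K\eta^2.$$
Exchanging $y$ and $d$ gives (2.5). ∎

For admissible $g$ with $g(0)=0$ we use the approximate directional derivative
$$k(c,y)=\inf_{t>0}\frac{g(ty)+c}{t},\qquad c\ge0.\tag{2.6}$$
It is finite, nonnegative and sublinear in $y$, and nondecreasing in $c$. By (2.2), $k(0,\cdot)=0$.

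**Lemma 2.4.** *For $c,\eta\ge0$,*
$$k(c+\eta,y)^2\le k(c,y)^2+2\eta q(y).$$
*In particular $k(\cdot,y)$ is continuous and $k(c,y)^2\le2cq(y)$.*

*Proof.* If $q(y)=0$, then $k(\cdot,y)=0$. Otherwise fix $t>0$ and put
$$a=(g(ty)+c)/t,\qquad A=(a^2+2\eta q(y))^{1/2},\qquad T=A/q(y).$$
It suffices to show $k(c+\eta,y)\le A$. If $T\ge t$, then (2.1) gives
$$g(Ty)+c+\eta\le at-\tfrac12t^2q(y)+\eta+\tfrac12T^2q(y)\le\frac{a^2}{2q(y)}+\eta+\frac{A^2}{2q(y)}=AT.$$
If $T<t$, then $\eta=(A^2-a^2)/(2q(y))\le(A-a)t$, so $g(ty)+c+\eta\le At$. ∎

For a bounded nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, put
$$E(\omega)=\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt,\qquad\Gamma(\tau)=\sup_{t>0}\frac{(\omega(t)-\tau)_+}{t}.$$

**Lemma 2.5.** *We have $E(\omega)/8\le\int_0^\infty\Gamma(\tau)\,d\tau\le E(\omega)/2$.*

*Proof.* Let $\mu(\sigma)=\sup\{1/t: t>0,\ \omega(t)>\sigma\}$, with $\sup\emptyset=0$. Fubini's theorem gives $E(\omega)=\int_0^\infty2\sigma\mu(\sigma)\,d\sigma$. Now integrate the inequalities $\tau\mu(2\tau)\le\Gamma(\tau)\le\int_\tau^\infty\mu(\sigma)\,d\sigma$. ∎

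## 3. Supporting Cones and Related Properties

We first turn (1.6) into a differential inequality. Fix $d$ and a compact convex set $S$ with
$$0\in S,\qquad w^Td\ge0\ \text{ on }S,\qquad m=\max_{w\in S}w^Td>0.$$
By (2.2), these conditions hold for every supporting cone when $q(d)>0$. Define
$$s(c,y)=\max\{w^Ty:\ w\in S,\ w^Td=c\},\qquad0\le c\le m.$$
This function is concave and upper semicontinuous in $c$, hence continuous. Primes on $s$ denote derivatives in $c$. Since $s(0,y)\ge0$, concavity gives the first of the relations
$$s\ge cs',\qquad s(c,y+\tau d)=s(c,y)+\tau c,\qquad g_S(y)=\max_c\,[s(c,y)-c].\tag{3.1}$$

**Lemma 3.1.** *The function $g_S$ is admissible for $q$ if and only if, for every $y$, we have $s(0,y)=0$ and*
$$s(c,y)s'(c,y)\le q(y)\tag{3.2}$$
*at all $c\in(0,m)$ where $s'(c,y)$ exists and is positive. It suffices to check (3.2) at almost every such $c$.*

*Proof.* If $g_S$ is admissible, then $\{w\in S:w^Td=0\}=\partial g_S(0)=\{0\}$, so $s(0,\cdot)=0$. If $s'(c,y)=r>0$, then $c$ attains the maximum defining $g_S(y/r)$ in (3.1). A vector $w$ attaining $s(c,y)$ therefore lies in $\partial g_S(y/r)$, and admissibility gives (3.2).

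Conversely, let $w\in\partial g_S(y)$ and $c=w^Td$. Then $w^Ty=s(c,y)$ and $c$ attains the maximum in (3.1). If $c=0$, then $w^Ty=0$. Otherwise $s'\ge1$ almost everywhere on $(0,c)$, so $0\le s\le ss'\le q(y)$ there. By continuity, $w^Ty\le q(y)$. ∎

The next theorem is the main step. Its proof starts from a maximal admissible function, as in Perron's method [5], and shows that the tangent cone of this function is again admissible.

**Theorem 3.2.** *Let $q\in\mathcal H$ be continuous. If some convex function touches $q$ at $d$, then $q$ has a supporting cone at $d$.*

*Proof.* If $q(d)=0$, take $S=\{0\}$. So let $q(d)>0$.

We may assume $q\ge\epsilon\|\cdot\|^2$ for some $\epsilon>0$. Indeed, if $g$ touches $q$ at $d$, then $g+\epsilon\|\cdot\|^2/2$ touches $q+\epsilon\|\cdot\|^2$ there. The resulting sets $S_\epsilon$ are bounded by (2.3), and a Hausdorff limit as $\epsilon\downarrow0$ gives a supporting cone of $q$.

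Let $G$ be the supremum of all admissible $g$ with $g(d)\le0$. By (2.2), $0\le G\le q/2$. Thus $G$ is admissible, and
$$G(0)=G(d)=0,\qquad G\ge\tfrac\epsilon2(\|\cdot\|^2-\|d\|^2).$$
If $g$ touches $q$ at $d$, then $G\ge g-g(d)$ with equality at $d$, so $G$ also touches $q$ at $d$.

Put $S=\partial G(d)$, so that $m=q(d)$. Form $s$ from $S$ and $k$ from $G$. If $w\in S$ and $w^Td=c$, then $G(z)\ge w^Tz-c$ for all $z$. Hence
$$s(c,y)\le k(c,y)\le G(y)+c.\tag{3.3}$$
In particular $s(0,\cdot)=0$. It remains to prove (3.2).

*Step 1. Let $\ell(z)=w^Tz-c$ be a supporting affine function of $G$, and let $F$ be the compact convex set $\{G=\ell\}$. Then $w^Tx=q(x)$ at every extreme point $x\ne d$ of $F$.*

Suppose instead that $w^Tx<q(x)$. The exposed points of $F$ are dense in its extreme points [7, Theorem 18.6]. So we may assume that some $\xi$ satisfies $\xi^T(z-x)<0$ on $F\setminus\{x\}$. Take an open ball $U$ centred at $x$ such that $d\notin U$ and $w^Tz<q(z)$ on its closure.

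For small $\delta>0$ we have $(w+\delta\xi)^Tz\le q(z)$ on $U$. We also have $\ell(z)+\delta\xi^T(z-x)<G(z)$ on the boundary of $U$, because $G-\ell$ is bounded away from zero on the part of the boundary where $\xi^T(z-x)\ge0$.

Adding a small constant gives an affine function $\tilde\ell$ that exceeds $G$ at $x$ and is less than $G$ on the boundary of $U$. By convexity, $\tilde\ell<G$ outside $U$. Then $\max\{G,\tilde\ell\}$ is admissible and vanishes at $d$, contradicting the maximality of $G$.

*Step 2. Suppose that $s(\cdot,y)$ has a second order expansion at $c\in(0,m)$, that $s'(c,y)>0$, and that $s(c,y)<k(c,y)$. Then*
$$ss''+(s')^2\le0\quad\text{at }(c,y).\tag{3.4}$$

Put $y_\theta=(1-\theta)y+\theta d$ for $0\le\theta\le1$. By (3.1), $s(c,y_\theta)>0$, so $y_\theta\ne0$. By (3.3), $s(c,d)=k(c,d)=c$. Hence there is a smallest $\theta^*\in(0,1]$ with $s(c,y_{\theta^*})=k(c,y_{\theta^*})$.

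Let $\theta<\theta^*$. The infimum defining $k(c,y_\theta)$ is attained at some $t>0$. Put $x=ty_\theta$. The optimality condition gives $w\in\partial G(x)$ with
$$w^Tx=G(x)+c=k(c,x).$$
Thus $\ell(z)=w^Tz-c$ supports $G$ at $x$. Its contact set $F$ does not contain $d$. Otherwise $w\in S$ and $w^Td=c$, which would give $s(c,x)\ge k(c,x)$.

By Step 1, $x$ is a convex combination $\sum\lambda_ix_i$ of points of $F$ with $a_i:=w^Tx_i=q(x_i)$. Also $k(c,x_i)\le G(x_i)+c=a_i$. By sublinearity and Lemma 2.4,
$$k(c+\eta,x)\le\sum\lambda_i(a_i^2+2\eta a_i)^{1/2}.$$
The function $a\mapsto(a^2+2\eta a)^{1/2}$ is concave on $[0,\infty)$. Therefore
$$k(c,x)=G(x)+c=:a,\qquad k(c+\eta,x)^2\le a^2+2\eta a\quad(\eta\ge0).\tag{3.5}$$

Since $G(x)+c\le(2cq(x))^{1/2}$, these points $x$ lie in a fixed compact subset of $R^n\setminus\{0\}$. Letting $\theta\uparrow\theta^*$, we obtain (3.5) at a positive multiple $x$ of $y_{\theta^*}$. At this point we also have $s(c,x)=a$.

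By (3.1), $s(\cdot,x)$ has a second order expansion at $c$. By (3.3), $s(c+\eta,x)\le a+\eta$ for small $\eta$ of either sign, so $s'(c,x)=1$. Comparing the terms in $\eta^2$ in $s(c+\eta,x)^2\le a^2+2\eta a$ now proves (3.4) at $(c,x)$.

This excludes $\theta^*=1$, since then $s''(c,x)=0$. Hence (3.4) holds at $(c,y+\tau d)$, where $\tau=\theta^*/(1-\theta^*)>0$. In terms of the values at $(c,y)$, and using $c\le s/s'$, we get
$$-s''\ge\frac{(s'+\tau)^2}{s+\tau c}\ge\frac{(s'+\tau)^2}{s(1+\tau/s')}=\frac{s'(s'+\tau)}{s}\ge\frac{(s')^2}{s}.$$

*Step 3.* Fix $y$ and $c\in(0,m)$ with $s'(c,y)>0$. Put $\varphi=s(\cdot,y)^2/2$ and $\psi=k(\cdot,y)^2/2$. Let $c_0$ be the largest point of $[0,c]$ at which $s(\cdot,y)=k(\cdot,y)$.

If $c_0=c$, then (3.3) and Lemma 2.4 give $\varphi'(c)\le q(y)$.

If $c_0<c$, consider the distributional second derivative of $\varphi$ on $(c_0,c)$. Its singular part is nonpositive because $s$ is positive and concave. Its absolutely continuous part is nonpositive by Step 2, which applies almost everywhere. So $\varphi$ is concave on $[c_0,c]$, and
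$$\varphi'(c)\le\frac{\varphi(c)-\varphi(c_0)}{c-c_0}\le\frac{\psi(c)-\psi(c_0)}{c-c_0}\le q(y).$$
This is (3.2), and Lemma 3.1 completes the proof. ∎

Supporting cones can exist even at a cusp-shaped maximum of $q$ on the sphere. We write $y^\perp=y-(d^Ty)d$ for $d\in\Sigma$.

**Lemma 3.3.** *Let $q\in\mathcal H$ and $d\in\Sigma$. Assume that $q(d)=1$ and $q(y)\ge1-\omega(\|y-d\|)$ on $\Sigma$, where $E(\omega)\le1/64$. Then $q$ has a supporting cone at $d$ with*
$$g_S(y)\ge d^T(y-d)+\|y^\perp\|/16.\tag{3.6}$$

*Proof.* Define
$$b(c)=\frac1{16}+\int_0^{1-c}\Big(\frac14+2\Gamma(\tau)\Big)d\tau\qquad(3/4\le c\le1),$$
and extend $b$ linearly to $[0,3/4]$ with $b(0)=0$. Then $b$ is concave, and $0\le b\le3/16$ by Lemma 2.5. The set
$$S=\{cd+z:\ 0\le c\le1,\ z^Td=0,\ \|z\|\le b(c)\}$$
satisfies (3.6) and has $m=1$. For $y\in\Sigma$ put $\alpha=d^Ty$ and $\beta=\|y^\perp\|$, so that $s=\alpha c+\beta b(c)$.

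For $c<3/4$ we have $0\le b'\le1/4$. Since $\omega(2)^2\le2E(\omega)\le1/32$,
$$ss'=c(\alpha+\beta b')^2\le51/64\le1-\omega(2)\le q(y).$$
For $c>3/4$, the condition $s'>0$ forces $\alpha>0$, so $t=\|y-d\|\le\sqrt2\beta$. For almost every such $c$,
$$ss'\le\big(c+\tfrac3{16}\beta\big)(1-|b'|\beta)\le c-\tfrac32\beta\,\Gamma(1-c)\le c-t\,\Gamma(1-c)\le1-\omega(t)\le q(y).$$
Lemma 3.1 applies. ∎

## 4. Characterization

We realize a given $q$ by placing its supporting cones at widely separated scales.

**Lemma 4.1.** *Let $h_j$ be convex and $M$-Lipschitzian, and vanish for $\|x\|\le r_j$, where $0<r_j\le1/2$. Put $t_1=1$, $t_{j+1}=r_jt_j/j$ and*
$$h(x)=\sum_{j\ge1}t_j^2h_j(x/t_j).$$
*Then $h$ is convex and $\partial h(0)=\{0\}$. On the shell $r_jt_j\le\|x\|<r_{j-1}t_{j-1}$, the Hausdorff distance between $\partial h(x)$ and $t_j\partial h_j(x/t_j)$ is at most $2M\|x\|/j$. For $j\ge4$ this shell contains all $x$ with $t_j/2\le\|x\|\le2t_j$.*

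*Proof.* The terms with index less than $j$ vanish on the ball of radius $r_{j-1}t_{j-1}=(j-1)t_j$. Those with index greater than $j$ sum to a convex function with Lipschitz constant at most $2Mt_{j+1}=2Mr_jt_j/j$. The assertions follow from the sum rule for subdifferentials. ∎

**Theorem 4.2.** *For $q\in\mathcal H$ the following statements are equivalent:*

1. *$q=f''_D(0;\cdot)$ for some convex $f$ differentiable at $0$;*
2. *$q\in\mathcal T$;*
3. *$q$ has a supporting cone at every point.*

*Proof.* (1) ⟹ (2) ⟹ (3): Apply Lemma 2.3 and Theorem 3.2.

(3) ⟹ (1): We may assume $q\ne0$. By Lemma 2.3, $q$ is continuous. Let $d_j$ run through a countable dense subset of $\{d\in\Sigma:q(d)>0\}$, visiting each of its points infinitely often. Let $g_j$ be a supporting cone at $d_j$, and put
$$h_j=\big(g_j-q(d_j)/(2j)\big)_+.$$
These functions are admissible and $2K$-Lipschitzian, and each vanishes near $0$. Form $h$ as in Lemma 4.1. Then $w^Tx\le q(x)+o(\|x\|^2)$ for $w\in\partial h(x)$, so $h''_D(0;\cdot)\le q$.

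At $z_j=(1+1/j)d_j$ we have $h_j'(z_j;d_j)=q(d_j)$, whence $h'(t_jz_j;d_j)=t_j(q(d_j)+o(1))$. So $h''_D(0;\cdot)$ and $q$ agree at every $d_j$. Both are nonnegative, and continuous by Lemma 2.3, so they agree everywhere. ∎

We next identify the subproblems (1.2) that occur under (1.3). The difficulty is to smooth the cones without losing exact contact with $q$.

**Theorem 4.3.** *A function $q\in\mathcal H$ equals $f''_D(0;\cdot)$ for a strongly convex $LC^1$ function $f$ if and only if $q$ is Lipschitzian on $\Sigma$ and $q-3\epsilon\|\cdot\|^2\in\mathcal D$ for some $\epsilon>0$.*

*In that case $f$ can be chosen to satisfy (1.3) with $c_1=\epsilon$, and with $c_2$ depending only on $\epsilon$, $K(q)$ and the Lipschitz constant of $q$ on $\Sigma$.*

*Proof.* For $f\in LC^1$ and small $t$, the quotients in (1.1) are equi-Lipschitzian on $\Sigma$. Subtracting $3\epsilon\|\cdot\|^2/2$ from $f$ subtracts $3\epsilon\|\cdot\|^2$ from $q$. This proves necessity.

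For sufficiency, put $q_0=q-3\epsilon\|\cdot\|^2$ and $p=q_0+2\epsilon\|\cdot\|^2$. Choose $L$, depending only on the stated constants, with
$$|p(x)-p(y)|\le L(\|x\|+\|y\|)\|x-y\|.\tag{4.1}$$
Then $2\epsilon\le p\le L$ on $\Sigma$. Set
$$r=\frac14\sqrt{\frac\epsilon L},\qquad\tau=\frac{\epsilon^2}{100L^2},\qquad\lambda=\frac{\tau\epsilon r^2}{4L^2}.$$
We shall realize $p$ by a convex function with $1/\lambda$-Lipschitzian gradient. Adding $\epsilon\|\cdot\|^2/2$ then proves the theorem.

*Step 1.* Fix $d\in\Sigma$. Let $g_0$ be a supporting cone of $q_0$ at $d$, and take $v_0\in\partial g_0(d)$ with $v_0^Td=q_0(d)$. Let $g_1$ be the cone that Lemma 3.3 gives for $\|\cdot\|^2$. Let $g_2(y)$ equal $(\|y\|^2-1)/2$ on the unit ball and $\|y\|-1$ outside it. Put
$$g=g_0+\epsilon g_1+\epsilon g_2,\qquad v=v_0+2\epsilon d,\qquad\ell(y)=v^T(y-d).$$
Then $g$ is admissible for $p$ and $2L$-Lipschitzian, and
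$$\|v\|\le2L,\qquad v^Td=p(d),\qquad g(y)\ge\ell(y)+\epsilon\|y^\perp\|/16,\qquad g(0)\le-\epsilon/2.$$
Define
$$\hat g=\max\{0,\ \ell,\ g/(1+\tau)\}.$$
We have $v\in\partial\hat g(d)$. By (2.2), $\hat g$ vanishes for $\|y\|\le2r$.

*Step 2.* Suppose that $\hat g(x)=\ell(x)$, and write $x=(1+\sigma)d+x^\perp$. Then $\ell(x)\ge0$ and $\|x^\perp\|\le16\tau\ell(x)/\epsilon$. It follows that $|v^Tx^\perp|\le\ell(x)/2$, so $\ell(x)\le2\sigma p(d)$. Hence $\sigma\ge0$ and $\|x^\perp\|\le0.32\,\epsilon\sigma/L$. By (4.1),
$$p(x)-v^Tx\ge(1+\sigma)\big(\sigma p(d)-5L\|x^\perp\|\big)\ge0.$$

Now let $x$ be arbitrary. Every $w\in\partial\hat g(x)$ has the form $(1-\theta)v+\theta w'$, where $0\le\theta\le1$, $\|w'\|\le2L$ and $w'^Tx\le p(x)/(1+\tau)$. Here $\theta=1$ unless $\hat g(x)=\ell(x)$. Consequently
$$p(x)-w^Tx\ge\theta\tau\epsilon\|x\|^2\ge\frac{\tau\epsilon}{4L}\|w-v\|\,\|x\|^2.\tag{4.2}$$

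*Step 3.* We claim that
$$w^Ty\le p(y)\quad\text{for }w\in\partial\hat g(x),\ y=x+\lambda(w-v).\tag{4.3}$$
This is clear if $w=0$. Otherwise $\|x\|\ge2r$ and $\|y-x\|\le4L\lambda\le r$. Since $r\le1/4$,
$$|p(y)-p(x)|+|w^T(y-x)|\le(3L\|x\|+2L)\lambda\|w-v\|\le\frac{L\lambda}{r^2}\|w-v\|\,\|x\|^2.$$
The last expression equals the right side of (4.2), which proves the claim.

*Step 4.* Let $d_j$ be dense in $\Sigma$, with corresponding $\hat g_j$ and $v_j$. Put $h_j(x)=\hat g_j(x+\lambda v_j)$. These functions are $2L$-Lipschitzian and vanish for $\|x\|\le r$. By Step 1 and (4.3),
$$v_j\in\partial h_j(d_j-\lambda v_j),\qquad w^T(x+\lambda w)\le p(x+\lambda w)\quad(w\in\partial h_j(x)).\tag{4.4}$$
Form $h$ as in Lemma 4.1, and let
$$f(y)=\min_x\Big\{h(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}$$
be its Moreau envelope. Then $f$ is convex, $\nabla f$ is $1/\lambda$-Lipschitzian, and the graph of $\nabla f$ consists of the pairs $(x+\lambda w,w)$ with $w\in\partial h(x)$. In particular $\nabla f(0)=0$.

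For such a pair $w^Tx\ge0$, so $\|x\|$ and $\lambda\|w\|$ are at most $\|x+\lambda w\|$. The inequality in (4.4) is homogeneous in $(x,w)$. Lemma 4.1 and (4.1) therefore give $\nabla f(y)^Ty\le p(y)+o(\|y\|^2)$. Thus $f''_D(0;\cdot)\le p$.

The inclusion in (4.4) and Lemma 4.1 give points $y_j=t_jd_j+o(t_j)$ with $\nabla f(y_j)=t_jv_j+o(t_j)$. Given $d\in\Sigma$, pass to a subsequence with $d_j\to d$. Since $\nabla f$ is Lipschitzian,
$$\nabla f(t_jd)^Td/t_j=v_j^Td_j+o(1)\to p(d).$$
Hence $f''_D(0;\cdot)=p$. ∎

**Corollary 4.4.** *Under uniform convergence on $\Sigma$, $\mathcal D$ is the closure of the set of functions $f''_D(0;\cdot)$ with $f$ strongly convex and $LC^1$.*

*Proof.* The set $\mathcal D=\mathcal T$ is closed. For $q\in\mathcal D$ and $M>0$, define $q^{[M]}\in\mathcal H$ on $\Sigma$ by
$$q^{[M]}(y)=\max_{z\in\Sigma}(1-M\|z-y\|)_+\,q(z)=\max_Q(1-M\|Q-I\|)_+\,q(Qy),\tag{4.5}$$
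where $Q$ runs through the orthogonal matrices. The maxima agree because a plane rotation takes $y$ to $z$ with $\|Q-I\|=\|z-y\|$.

The second expression shows that $q^{[M]}\in\mathcal T$. The first shows that it is $MK$-Lipschitzian on $\Sigma$ and tends uniformly to $q$ as $M\to\infty$. Apply Theorem 4.3 to $q^{[M]}+\|\cdot\|^2/M$. ∎

We now derive explicit tests. For $d,e\in\Sigma$, measure the drop of $q$ from $d$ by
$$\omega_{d,e}(t)=\sup_{0\le z\le t}[q(d)-q(d+ze)],\qquad\omega_d(t)=\sup_{y\in\Sigma,\ \|y-d\|\le t}[q(d)-q(y)].$$

**Theorem 4.5.** *Let $q\in\mathcal H$.*

1. *If $q\in\mathcal D$, then $E(\omega_{d,e})\le64K^2$ for all $d,e\in\Sigma$.*
2. *If $E(\omega_d)\le q(d)^2/64$ for all $d\in\Sigma$, then $q\in\mathcal D$.*

*Proof.* (1) We may assume $m=q(d)>0$. Take a supporting cone at $d$ and put $b(c)=s(c,e)$. By (3.1) and (3.2),
$$c\,(s'(c,y))_+^2\le q(y).$$
With $y=e$ this gives $b'_+\le(K/c)^{1/2}$, so $\int_0^mb'_+\le2K$. Since $b(0)=0$, and $b(m)\ge-2K$ by (2.3), we get $\int_0^mb'_-\le4K$. With $y=d+ze$ it gives
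$$q(d+ze)\ge c\,(1+zb'(c))_+^2\ge c-2Kz\,b'_-(c).$$
For $\omega=\omega_{d,e}$ this means $\Gamma(m-c)\le2Kb'_-(c)$ for almost every $c\in(0,m)$. Also $\Gamma=0$ on $[m,\infty)$. Thus $\int_0^\infty\Gamma\le8K^2$, and Lemma 2.5 applies.

(2) Use $S=\{0\}$ where $q(d)=0$, and apply Lemma 3.3 to $q/q(d)$ elsewhere. Then use Theorem 4.2. ∎

Call a bounded function $\phi$ on $\Sigma$ *attainable* if, for some constant $M$, $\phi+M$ is the restriction of a member of $\mathcal D$. Note that $\omega_d$ depends only on $\phi$.

**Corollary 4.6.**

1. *Let $\omega$ be bounded, nondecreasing and concave, with $\omega(0)=0$. All functions satisfying $|\phi(y)-\phi(z)|\le\omega(\|y-z\|)$ on $\Sigma$ are attainable if and only if $E(\omega)<\infty$.*
2. *For $n=2$, a bounded function $\phi$ is attainable if and only if $\sup_{d\in\Sigma}E(\omega_d)<\infty$.*

*Proof.* In both cases sufficiency follows from Theorem 4.5(2) with $M$ large.

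For necessity, let $q\in\mathcal D$ restrict to $\phi+M$. Take orthonormal $d,e$ and $y=(d+ze)/\sqrt{1+z^2}$ with $0\le z\le\sqrt3$. Then
$$z\le2\|y-d\|,\qquad0\le q(d+ze)-q(y)\le Kz^2.$$
In (1), the function $\phi=-\omega(\|\cdot-d\|)$ has modulus $\omega$, and we obtain $\omega(z/2)\le\omega_{d,e}(z)+Kz^2$. In (2), we obtain $\omega_d(t)\le\max_\pm\omega_{d,\pm e}(2t)+4Kt^2$ for $t\le1$. Theorem 4.5(1) finishes both cases. ∎

**Remarks.**

1. For $0<\alpha\le1$, this proof shows that $-\|y-d\|^\alpha$ is attainable exactly when $\alpha>1/2$. So the exponent in (2.5) cannot be raised, although some functions with exponent $1/2$ are not attainable.

2. When $q(d)>0$, the segment $S=[0,v]$ satisfies (1.6) exactly when $v^Td=q(d)$ and $q(y)\ge(v^Ty)_+^2/q(d)$ for all $y$. Thus segments suffice at every $d$ exactly when $\sqrt q$ is sublinear, that is, when $q$ is convex.

## 5. The Subproblem and Its Complexity

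We first find the correct constant in (1.4). The upper bound also follows from (1.5); the point is that it cannot be improved. Here $e_1,e_2$ are coordinate vectors.

**Proposition 5.1.** *Every $q\in\mathcal D$ satisfies $q(d_1+d_2)\le4[q(d_1)+q(d_2)]$. No smaller constant is valid for all $q$ arising from strongly convex $LC^1$ functions.*

*Proof.* Let $d=d_1+d_2$ and $m=q(d)$. Take $g$ touching $q$ at $d$ with $g(0)=0$, and $v\in\partial g(d)$ with $v^Td=m$. Then $g(y)\ge v^Ty-m$, so
$$v^Td_i\le k(m,d_i)\le(2mq(d_i))^{1/2}.$$
Adding and squaring proves the inequality.

For $g(y)=\max\{2(y_1+y_2-1),\frac12(y_1-y_2)^2\}$ and $t\ge0$ we have
$$g(te_1)=g(te_2)=t^2/2,\qquad g(t(e_1+e_2))=(4t-2)_+.$$
The function $q_g$ in (2.4) is finite and nonnegative, so it lies in $\mathcal D$. Its values at $e_1$, $e_2$, $e_1+e_2$ are $1$, $1$, $8$. Now apply Corollary 4.4. ∎

The trust region method of [11] asks for a fixed fraction $\beta_0$ of the optimal decrease:
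$$\Phi(d)\le\beta_0\min\Phi.\tag{5.1}$$
We show that this can be expensive. Hiding the good directions in a small spherical cap is a standard device; compare the lower bounds of Singer and Vondrák [10] for inexact convex oracles. Here the oracle is exact, and Theorem 4.3 shows that the hard models come from strongly convex objectives.

**Theorem 5.2.** *For each $\beta_0\in(0,1]$ there are constants $0<c_1\le c_2$, independent of $n$, with the following property. Consider a possibly randomized algorithm whose only information about $f$ consists of $\nabla f(0)$ and at most $T$ adaptively chosen values of $f''_D(0;\cdot)$. Then there is a strongly convex $LC^1$ function satisfying (1.3) for which its output satisfies (5.1) at $x=0$ with probability at most*
$$(T+1)\exp(-(n-1)/800).$$

*Proof.* For orthonormal $d,e$, put $v=d+e/3$, $w=(d+e)/2$ and $S=\operatorname{co}\{0,v,w\}$. We check that
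$$g_S(y)=\max\{0,\ v^Ty-1,\ w^Ty-1/2\}$$
touches $\|\cdot\|^2$ at $d$. Where the third term is active, $\|y\|^2\ge2(w^Ty)^2\ge w^Ty$. Where the second is active,
$$\|y\|^2-v^Ty=\|y-d\|^2+2(v-w)^T(y-d)\ge0.$$

Fix $u\in\Sigma$ and let $C_u=\{y\in\Sigma:u^Ty>1/10\}$. For each $d\in\Sigma\setminus C_u$, put $\alpha=u^Td$ and choose $e$ so that $u=\alpha d-\sqrt{1-\alpha^2}\,e$. Since $-1\le\alpha\le1/10$, both $v^Tu$ and $w^Tu$ are at most $-1/5$. As $\|v\|,\|w\|<6/5$, the function $g_S$ vanishes on the ray through any $y$ with $\|y-u\|\le1/6$.

Let $q\in\mathcal D$ be the supremum of the corresponding functions $q_{g_S}$. On $\Sigma$ it is at most $1$, equals $1$ outside $C_u$, and vanishes within distance $1/6$ of $u$. Hence $q^{[6]}$ from (4.5) is $6$-Lipschitzian on $\Sigma$, equals $1$ outside $C_u$, and vanishes at $u$.

By Theorem 4.3,
$$q_u=q^{[6]}+\frac{\beta_0}{400}\|\cdot\|^2$$
is the Dini derivative at $0$ of a strongly convex $LC^1$ function $f_u$ satisfying (1.3), with constants depending only on $\beta_0$. Add a linear term so that $\nabla f_u(0)=-e_1$.

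Now take $u=e_1/20+\sqrt{1-1/400}\,\xi$, with $\xi$ uniform on the unit sphere of $e_1^\perp$. The minimum of $\Phi$ on the ray through $y\in\Sigma$ is $-(e_1^Ty)_+^2/(2q_u(y))$. This equals $-1/(2\beta_0)$ at $y=u$ and exceeds $-1/2$ outside $C_u$. So (5.1) requires an output whose direction lies in $C_u$.

For fixed $y\in\Sigma$, the event $y\in C_u$ implies $\xi^Ty>1/20$. On the unit sphere of $R^N$, the cap $\{\xi_1\ge a\}$ has normalized measure at most $\exp(-Na^2/2)$ for $0\le a<1$ [1, Lemma 2.2]. The event therefore has probability at most $\exp(-(n-1)/800)$.

Fix the internal randomness of the algorithm and run it with the answers $(1+\beta_0/400)\|y\|^2$. Its queries and output form at most $T+1$ vectors independent of $u$. Unless one of their directions lies in $C_u$, the run on $f_u$ is identical and fails. A union bound and averaging give the required $u$. ∎

**Remarks.**

1. The same bound holds with any fixed trust region radius. Replace $\nabla f_u(0)$ by a small multiple of $-e_1$, so that the constraint is inactive at the minimizers.

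2. The ratio $c_2/c_1$ must depend on $\beta_0$, since under (1.3) the step $-\nabla f(x)/c_2$ achieves the fraction $c_1/c_2$.

3. The restriction on the information matters. If $f''_P(x;\cdot)$ is available, then by (1.5) any minimizer of the convex function $\nabla f(x)^Td+f''_P(x;d)$ satisfies (5.1) with $\beta_0=1/2$. If $\nabla f$ is directionally differentiable at $x$, the two derivatives agree and (1.2) itself is convex.
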